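# Distribution-Free Estimation of the Optimal Value in High-Dimensional Portfolio Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** When the number $p$ of assets is comparable to the sample size $n$, the in-sample optimum of a portfolio problem over-predicts the true optimum. We construct a correction that needs neither a quadratic criterion nor a model for the returns. The target is the largest expected utility over a Euclidean ball of allocations, under arbitrary position limits that allow a zero position. The utility is any concave Lipschitz function. The returns are i.i.d., and their second-moment matrix is only assumed to have bounded norm.

If $p/n\to y\in(0,\infty)$, the error of our estimator is $O(1/\log^*n)$, where $\log^*$ is the iterated logarithm. It is $O((\log^*n)^{-2})$ if the marginal utility is Lipschitz. When short sales are forbidden, these orders are minimax for utilities that have positive slopes at zero and, respectively, a kink or nonzero curvature there. When short sales are allowed, no estimator beats $(\log^*n)^{-3/2}$ for an increasing two-slope utility. For the long-only mean-variance problem with bounded Sharpe ratio, bounded kurtosis and covariance eigenvalues in $[1,\kappa]$, uniformly consistent estimation is possible exactly when $\kappa=o((\log^*n)^2)$. The results are asymptotic, and the estimator is not meant for practical sample sizes.

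**Keywords:** Optimal Return, Expected Utility, Over-Prediction, Resampling, Minimax Rate.

**JEL Classification:** G11; C13

## 1 Introduction

This paper asks whether the value of the best portfolio can be estimated when there are about as many assets as observations, and when neither the criterion nor the return distribution has a special form. We begin with earlier work.

For the mean-variance (MV) problem of Markowitz (1952), Bai, Liu, and Wong (2009) prove that the plug-in return over-predicts, and they propose a bootstrap correction. Bai, Li, and Wong (2013) replace it with a correction of the sample eigenvalues. Their aims are the best estimator of the optimal return and freedom from normality. El Karoui (2010) treats quadratic programs with a fixed number of linear constraints and shows that the bias depends on the distribution. Hong, Li, and Pan (2026) estimate the optimal Sharpe ratio when $p>n$. All these results use an explicit formula for the optimum.

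No such formula exists for absolute deviation (Konno and Yamazaki, 1991), shortfall, or expected utility. There the optimum depends on the whole distribution. The same difficulty arises in estimating the risk of the best linear predictor. Kong and Valiant (2018) do this with fewer observations than variables, for least squares and for a logistic model with normal covariates. The corrections of Sur and Candès (2019) and Bellec (2025) also use normal covariates. General bias-reduction theory (Koltchinskii and Zhilova, 2021; Chang and Kuchibhotla, 2026) concerns smooth functionals, and Yang and Yuan (2026) study linear objectives. We know of no published consistent estimator for a general concave criterion under an arbitrary distribution when $p/n\to y>0$.

We construct one (Theorem 4.3) and prove lower bounds for all estimators (Theorem 5.2). When $p/n\to y\in(0,\infty)$, for concave Lipschitz utilities and returns with bounded second-moment matrix, the minimax errors are as follows.

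| Utility | Short sales | Order of the minimax error |
|---|---|---|
| $U'(0-)>U'(0+)>0$ | forbidden | $(\log^*n)^{-1}$ |
| $U'$ Lipschitz, $U'(0)>0>U''(0)$ | forbidden | $(\log^*n)^{-2}$ |
| two different positive slopes, meeting at $0$ | allowed | between $(\log^*n)^{-3/2}$ and $(\log^*n)^{-1}$ |

In all three cases, for $p$ at least proportional to $n$, uniform consistency is possible exactly when $\log^*n-\log^*(p/n)\to\infty$. Thus $p=n\log^*n$ assets can be handled, while $p=n\log\log n$ cannot. Theorem 5.3 gives the threshold on the condition number for the long-only MV problem.

The first two orders are the errors of accelerated gradient methods after $\log^*n$ steps. This is how the estimator works. We show that a sample can imitate that many steps of an algorithm run on the *population* problem.

Section 2 states the problem and Section 3 collects the tools. Section 4 develops the estimator, Section 5 proves the lower bounds, and Section 6 concludes.

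## 2 The Expected-Utility Problem

Results taken from the literature are labeled Propositions. Theorems and Lemmas are proved here.

We observe $n$ independent copies of $X=(\mathbf x,\zeta)$. The vector $\mathbf x\in\mathbb R^p$ contains returns in excess of a riskless asset, which absorbs the budget. The optional variable $\zeta$ may be a benchmark or a liability. Let $\mathcal P$ be the class of **all** laws of $X$ with
$$E\,\mathbf x\mathbf x^\top\preceq I .$$
Let $K\subseteq\mathbb R^p$ be a product of closed intervals that contain $0$. Let $U(t,\zeta)$ be a known measurable utility, concave and Lipschitz in $t$, with $U(0,\zeta)=0$. Lipschitz constants are understood to be uniform in $\zeta$. The **optimal value** and its **minimax error** are
$$R=\max_{\mathbf c\in K,\ \|\mathbf c\|\le1}E\,U(\mathbf c^\top\mathbf x,\zeta),\qquad \mathcal R(U,K)=\inf_{\widehat R}\sup_{\mathcal P}E|\widehat R-R| .$$
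Other bounds on the moments or on $\|\mathbf c\|$ reduce to these by scaling.

Shortfall below a benchmark corresponds to $U=\zeta_+-(\zeta-t)_+$. For a label $\zeta=\pm1$, the choices $U=1-(1-\zeta t)_+$ and $U=\log2-\log(1+e^{-\zeta t})$ give the best hinge and logistic risks of a linear classifier, with no model for the labels.

Let $\log^*s$ be the number of applications of $\log_2$ needed to bring $s$ to $1$ or below, and put
$$\Lambda=\max\{1,\ \log^*n-\log^*(p/n)\}.$$
For vectors, $|z|$, $z_+$ and $z_-$ are taken entrywise, and $\|z\|_A^2=z^\top Az$. The $L^r$ norm of a random variable or vector is $\|\cdot\|_r$.

## 3 Resampling, Concentration, and Acceleration

Let $Z=(Z_1,\dots,Z_N)$ have i.i.d. entries in any measurable space, and let $E_i$ integrate out $Z_i$. Define
$$P_t=\prod_{i=1}^N\big(E_i+e^{-t}(I-E_i)\big),\qquad t\in\mathbb C .$$
For $t\ge0$, $P_tf(Z)$ is the conditional mean of $f$ after each entry is independently redrawn with probability $1-e^{-t}$. This is a symmetric Markov semigroup, and $\operatorname{Var}P_tf\le e^{-2t}\operatorname{Var}f$. Interpolation between $L^2$ and $L^\infty$ gives the following.

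**Proposition 3.1.** [Stein (1970), Chapter III] *If $2\le r<\infty$ and $|\arg t|<\pi/r$, then $\|P_tf\|_r\le\|f\|_r$ for all complex $f$.*

**Proposition 3.2.** [Lasry and Lions (1986)] *Let $F$ be bounded and 1-Lipschitz on a Euclidean space, and let $\eta>0$. There is a 1-Lipschitz $F_\eta$ with $|F-F_\eta|\le\eta$ whose gradient is $\eta^{-1}$-Lipschitz.*

**Proposition 3.3.** [Beck and Teboulle (2009); Beck (2017), Theorem 10.34] *Let $f$ be convex with $L$-Lipschitz gradient. For $\lambda>0$, let $\mathbf c^\lambda$ minimize $f_\lambda(\mathbf c)=f(\mathbf c)+\frac\lambda2(\|\mathbf c\|^2-1)$ over $K$. There are universal $m_k\in[0,1]$ such that the iteration*
$$v_k=\mathbf c_k+m_k(\mathbf c_k-\mathbf c_{k-1}),\qquad \mathbf c_{k+1}=\operatorname{proj}_K\frac{v_k-\nabla f(v_k)/L}{1+\lambda/L},\tag{3.1}$$
*started at $\mathbf c_0=\mathbf c_{-1}=0$, satisfies $f_\lambda(\mathbf c_k)\le f_\lambda(\mathbf c^\lambda)+2L\|\mathbf c^\lambda\|^2/k^2$.*

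**Lemma 3.1.** *Let $Y_1,\dots,Y_N$ be independent centered vectors with $\operatorname{Cov}Y_i\preceq\sigma^2I$ and $\|Y_i\|\le r$, and let $Y$ be their sum. If $F$ is 1-Lipschitz, then*
$$\operatorname{Var}F(Y)\le4N\sigma^2+3\sqrt N\,r^2 .$$

*Proof.* Since $Y$ is bounded, we may take $F$ bounded. We have
$$|F_\eta(Y)-F_\eta(Y-Y_i)|\le|\nabla F_\eta(Y-Y_i)^\top Y_i|+r^2/(2\eta).$$
The Efron–Stein inequality gives $\operatorname{Var}F_\eta(Y)\le2N\sigma^2+Nr^4/(2\eta^2)$. Hence $\operatorname{Var}F(Y)\le2\eta^2+4N\sigma^2+Nr^4/\eta^2$. Take $\eta^2=\sqrt Nr^2$. ∎

## 4 Estimation of the Optimal Value

### 4.1 Plug-In Estimator

Maximizing the sample average of $U$ fails even for $U(t)=t$, $K=\mathbb R^p$ and $\mathbf x\sim N(0,I)$. Here $R=0$, while the sample optimum is $\|\bar{\mathbf x}\|\to\sqrt y$.

We therefore look for noisy vectors whose *expectations* follow (3.1). Linear operations commute with expectation. The task is to pass an expectation through a nonlinear function.

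### 4.2 Resampling Correction

Given a statistic $\phi(Z)$, we wish to estimate $\psi(E\phi)$. Averaging $D$ independent copies of $\phi$ before applying $\psi$ would reduce the bias, but would need $D$ times as much data. We instead use strongly overlapping copies and extrapolate to nearly independent ones. Extrapolation in a noise parameter is familiar from the jackknife and from Cook and Stefanski (1994).

Take independent copies $Z^1,\dots,Z^D$ of $Z$ and independent standard exponential **clocks** $\xi_i^k$. Let $Z^k(t)$ have $i$th entry $Z_i^k$ if $\xi_i^k\le t$, and $Z_i$ otherwise. Put
$$\bar\phi(t)=\frac1D\sum_{k=1}^D\phi(Z^k(t)).$$
To compute this for all $t\le1/D$, we need on average at most $N$ entries besides those of $Z$.

**Theorem 4.1.** *For each sufficiently large integer $D$, there are $t_1,\dots,t_J\in(0,1/D]$ and real weights $\gamma_j$ with*
$$\sum_j\gamma_j=1,\qquad \Gamma:=JD+\sum_j|\gamma_j|\le2^{2^{D^2}},$$
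*and with the following property. For every $N$, every law of $Z_1$, every real $\phi\in L^2$, and every Lipschitz $\psi$ whose derivative has total variation at most $V$,*
$$\Big|\sum_j\gamma_jE\psi(\bar\phi(t_j))-\psi(E\phi)\Big|\le VD^{-1/2}\operatorname{sd}(\phi).$$

*Proof.* Up to an affine function, $\psi(s)=\frac12\int(|s-s'|-|s'|)\,d\psi'(s')$, and affine functions produce no error. It therefore suffices to treat $\psi(s)=|s|$, for which $V=2$. We may assume $\operatorname{sd}(\phi)=1$. Put $m=E\phi$ and $b(t)=E|\bar\phi(t)|-|m|$. For $t\geq0$,
$$|b(t)|\le\operatorname{sd}(\bar\phi(t))\le(D^{-1}+e^{-2t})^{1/2}.\tag{4.1}$$

*Analytic continuation.* Let $f=e^{i\omega(\phi-m)/D}$. The $Z^k(t)$ are conditionally independent given $Z$, so $\bar\phi(t)-m$ has characteristic function $h_\omega(t)=E(P_tf)^D$. From $|s|=\pi^{-1}\int_{\mathbb R}(1-\cos\omega s)\omega^{-2}d\omega$ we obtain
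$$b(t)=\frac1\pi\int_{\mathbb R}e^{i\omega m}\,\frac{1-h_\omega(t)}{\omega^2}\,d\omega .$$
On the sector $|\arg t|<\pi/D$, Proposition 3.1 gives $|h_\omega|\le1$. Expanding $(1+P_t(f-1))^D$ and using it again gives
$$|h_\omega(t)-1|\le D|E(f-1)|+\sum_{r=2}^D\binom Dr\|f-1\|_r^r\le3^D\omega^2,$$
because $|E(f-1)|\le\omega^2/(2D^2)$ and $\|f-1\|_r^r\le2^{r-2}\omega^2/D^2$. Thus $b$ extends holomorphically to the sector, with $|b|\le\frac2\pi(3^D+2)\le3^D$.

*Extrapolation.* The map
$$z(t)=\frac{1-(t/D)^{D/2}}{1+(t/D)^{D/2}}$$
takes the sector conformally onto the unit disk, and $z(D)=0$. Put $\eta=D^{-D}$ and $J=6D^{D+1}$. Choose $J$ equally spaced points $z_j$ spanning $[1-\eta,1-\eta/2]$. They are the images of points $t_j\in(0,1/D]$. Define
$$\mathcal B(z)=\prod_j\frac{z-z_j}{1-z_jz},\qquad \gamma_j=-\frac{\mathcal B(0)}{z_j\mathcal B'(z_j)} .$$
For bounded holomorphic $F$, integrate $F(z)\mathcal B(0)/(z\mathcal B(z))$ over circles with radii tending to $1$. The residue theorem gives
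$$\Big|F(0)-\sum_j\gamma_jF(z_j)\Big|\le|\mathcal B(0)|\sup|F|\le e^{-3D}\sup|F| .$$
Also $|\gamma_j|\le\prod_{l\ne j}|z_j-z_l|^{-1}\le(2J/\eta)^J$, which gives the bound on $\Gamma$ with room to spare.

Taking $F=1$ shows that $|1-\sum\gamma_j|\le e^{-3D}$. Add this defect to $\gamma_1$. Taking $F=b\circ z^{-1}$ and using (4.1) at $t=D$ now gives
$$\Big|\sum_j\gamma_jb(t_j)\Big|\le\sqrt{2/D}+2\cdot3^De^{-3D}\le2D^{-1/2}.\qquad∎$$

### 4.3 Resampling-Corrected Estimator

#### 4.3.1 Construction

**Definition 4.1.** A **step of size $H$** is a known measurable map $g(w,X)$ between Euclidean spaces that, together with its mean $G(w)=Eg(w,X)$, satisfies the following for all $w,w'$.

a. $G$ is $H$-Lipschitz, $\|G(0)\|\le H$, and $E\|g(w,X)-g(w',X)\|^2\le H^2p\|w-w'\|^2$.

b. $\operatorname{Cov}g(w,X)\preceq H^2I$ and $\|g(w,X)-G(w)\|\le H\sqrt p$.

c. For some matrix $A$ and finite measure $\nu$, which may be unknown,
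$$G(w)=Aw+\int b_\omega\,\psi_\omega(a_\omega^\top w)\,d\nu(\omega),\qquad \int a_\omega a_\omega^\top d\nu\preceq HI,\quad\int b_\omega b_\omega^\top d\nu\preceq HI .$$
Each $\psi_\omega$ is $H$-Lipschitz, $|\psi_\omega(0)|\le H$, and $\psi'_\omega$ has total variation at most $H$.

Suppose that $\Lambda$ is large. Let $g_1,\dots,g_T$ be steps of size $H=2^\Lambda$, with $T\le\Lambda/4$. Our target is $w_T$, where $w_0=0$ and $w_s=G_s(w_{s-1})$. Set
$$N=\lfloor n/2^{T+2}\rfloor,\qquad u_0=\lceil2^{\Lambda^2}(1+p/n)\rceil,\qquad u_s=2^{2^{2^{u_{s-1}}}},\qquad D_s=u_{s-1}^4 .$$
Let $t_{s,j}$, $\gamma_{s,j}$ and $\Gamma_s$ come from Theorem 4.1 with $D=D_s$.

A **slot** of level $0$ is empty. A slot of level $s$ has the following independent parts:

- one main slot of level $s-1$;
- $D_s$ spare slots of level $s-1$, each with a clock;
- one new observation, which we say has level $s$.

Let $\Phi_0=0$. Define $\Phi_s$, a function of $N$ independent slots of level $s$, by
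$$\Phi_s=\sum_j\gamma_{s,j}\,\frac1N\sum_{i=1}^Ng_s\big(\bar\Phi_{s-1}(t_{s,j}),X_{s,i}\big).\tag{4.2}$$
Here $X_{s,i}$ is the new observation in slot $i$. The average $\bar\Phi_{s-1}(t)$ is formed from the main and spare slots as in Section 4.2.

A spare slot whose clock exceeds $1/D_s$ is never read. Call an observation **needed** if it lies in no such slot, and let $\mathcal A$ be the event that at most $n$ observations are needed for $\Phi_T$. This event depends only on the clocks. On $\mathcal A$, fill the needed places with the sample in a fixed order. The **resampling-corrected estimator** is the average over the clocks,
$$\widehat w=E_{\rm clocks}[\Phi_T1_{\mathcal A}].$$

#### 4.3.2 The error of the corrected iterate

**Theorem 4.2.** *If $\Lambda$ exceeds an absolute constant, then $\|a^\top(\widehat w-w_T)\|_2\le2^{-\Lambda}$ for every unit vector $a$.*

*Proof.* We have $\log^*u_0\le\log^*(p/n)+\log^*\Lambda+O(1)$. Hence $\log^*u_T=3T+\log^*u_0\le\log^*n-3$, and so
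$$u_T\le\log_2\log_2n.\tag{4.3}$$
We also have $H^2\le u_0$, $p/N\le u_0$, $3u_{s-1}^2\Gamma_s\le u_s$ and $\prod_su_s\le u_T^2$.

*Bias.* Conditions a and b give
$$\|\Phi_s\|_2\le\Gamma_sH\big(1+\|\Phi_{s-1}\|_2+\sqrt{p/N}\big),$$
so $\|\Phi_s\|_2\le u_s$ by induction. The new observations are independent of $\bar\Phi_{s-1}$. By condition c and Theorem 4.1,
$$E\Phi_s-G_s(E\Phi_{s-1})=\int b_\omega e_\omega\,d\nu,\qquad|e_\omega|\le HD_s^{-1/2}\operatorname{sd}(a_\omega^\top\Phi_{s-1}).$$
The norm of this integral is at most
$$\Big(H\int e_\omega^2\,d\nu\Big)^{1/2}\le H^2D_s^{-1/2}\|\Phi_{s-1}\|_2\le H^2/u_0 .$$
Each $G_s$ is $H$-Lipschitz, so $\|E\Phi_T-w_T\|\le TH^{T+1}/u_0\le4^{-\Lambda}$.

*Sample size.* Let $n_s$ count the needed observations in one slot of level $s$. Then $En_s\le1+2En_{s-1}$, so $En_T\le2^T$. Moreover $n_T\le\prod_s(D_s+2)\le u_T$. Chebyshev's inequality gives $P(\mathcal A^c)\le2u_T^2/n$. Therefore $\|E\widehat w-E\Phi_T\|\le2u_T^2/\sqrt n$.

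*Variance.* By Jensen's inequality, it suffices to bound the variance of $a^\top\Phi_T$ for fixed clocks. Unroll (4.2). At level $s$, at most $M=u_T^2$ averages of the form $N^{-1}\sum_ig_s(v,X'_{s,i})$ are computed. In each, $v$ depends only on observations of lower levels, and $X'_{s,i}$ is a level-$s$ observation inside the $i$th outermost slot. Stack these averages as the blocks of a vector $S_s$.

Given the lower levels, $S_s$ minus its mean is a sum of $N$ independent centered vectors. By condition b, they satisfy Lemma 3.1 with $\sigma^2=MH^2/N^2$ and $r^2=MH^2p/N^2$.

The conditional mean of $a^\top\Phi_T$ given all levels up to $s$ is a function of $S_s$. By condition a, changing each block by at most $\delta$ changes each block at the next level by at most $\Gamma_sH(1+\sqrt{p/N})\delta\le u_s\delta$ in $L^2$. Iterating shows that this function is $u_T^2$-Lipschitz. Summing the variances of the $T$ martingale differences gives
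$$\operatorname{Var}(a^\top\widehat w)\le Tu_T^4MH^2\big(4/N+3p/N^{3/2}\big)\le u_T^{10}n^{-1/2}.$$
The theorem follows from (4.3) and $\Lambda\le\log^*n$. ∎

#### 4.3.3 The error of the corrected optimal value

**Theorem 4.3.** *There is an absolute constant $C$ such that the following hold for all $n$, $p$ and $K$.*

a. *If $U$ is 1-Lipschitz, then $\mathcal R(U,K)\le C/\Lambda$.*

b. *If $U$ is $B$-Lipschitz and $U'$ is $L$-Lipschitz, where $1\le B,L\le\Lambda^{10}$, then $\mathcal R(U,K)\le CL/\Lambda^2$.*

*Proof.* For bounded $\Lambda$ the estimator $0$ suffices, so let $\Lambda$ be large. Let $U_h$ be the average of $U$ over $[t-h,t+h]$, recentered to vanish at $0$. If $U$ is 1-Lipschitz, then $|U_h-U|\le h$ and $U_h'$ is $h^{-1}$-Lipschitz. Part a thus follows from part b with $h=1/\Lambda$, as in the smoothing method of Nesterov (2005).

For part b, first replace $\mathbf x$ by $0$ whenever $\|\mathbf x\|>B\Lambda^2\sqrt p$. By the Markov and Cauchy–Schwarz inequalities, this changes $R$ by at most $\Lambda^{-2}$. Next replace $U$ by $U_h$ with $h=1/(B\Lambda^2)$. This also changes $R$ by at most $\Lambda^{-2}$. It preserves concavity, $B$ and $L$, and $U''$ now has total variation at most $2B/h$. We work with the modified problem.

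*The population algorithm.* Put $f(\mathbf c)=-EU(\mathbf c^\top\mathbf x,\zeta)$. This function is convex and $B$-Lipschitz, and its gradient is $L$-Lipschitz. Let $k=\lfloor\Lambda/10\rfloor$ and $\lambda_0=8L/k^2$. Let $\lambda$ run over the positive multiples of $\lambda_0$ up to $2B+\lambda_0$, and let $\mathbf c_k(\lambda)$ be given by (3.1). We claim that
$$\big|\max_\lambda f_\lambda(\mathbf c_k(\lambda))+R\big|\le\lambda_0/2.\tag{4.4}$$

Let $\mathbf c^*$ attain $R$. Proposition 3.3 and strong convexity give
$$f_\lambda(\mathbf c_k(\lambda))\le f_\lambda(\mathbf c^*)-\tfrac\lambda2\|\mathbf c^\lambda-\mathbf c^*\|^2+\tfrac{\lambda_0}2\big(1+\|\mathbf c^\lambda-\mathbf c^*\|^2\big)\le-R+\tfrac{\lambda_0}2 .$$
In particular $\|\mathbf c_k(\lambda)\|\le2+2B/\lambda_0$. By Lagrange duality, $\inf_Kf_{\lambda^*}=-R$ for some $\lambda^*\ge0$, and evaluation at $0$ shows that $\lambda^*\le2B$. A grid point in $[\lambda^*,\lambda^*+\lambda_0]$ therefore has $\min_Kf_\lambda\ge-R-\lambda_0/2$. This proves (4.4).

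*Its imitation.* Each iteration of (3.1) consists of two steps of size $2^\Lambda$. The first is
$$(\mathbf c_l,\mathbf c_{l-1})\mapsto\big(v_l+L^{-1}\mathbf x\,U'(v_l^\top\mathbf x,\zeta),\ \mathbf c_l\big).$$
For it, $\nu$ is the law of $X$, and conditions a and b follow from the truncation and $|U'|\le B$. The second is the rescaled coordinatewise projection, for which $\nu$ is counting measure.

Append one last step,
$$\mathbf c_k\mapsto\big(-U([\mathbf c_k^\top\mathbf x],\zeta),\ \|\mathbf c_k\|\big),$$
where $[\cdot]$ clips at $\pm2^{\Lambda/2}$. The norm has the form required by condition c, because $\|\mathbf c\|=\sqrt{\pi/2}\,E|\mathbf c^\top\mathbf g|$ for standard normal $\mathbf g$. Clipping changes the mean of the first coordinate by at most $B\|\mathbf c_k\|^22^{-\Lambda/2}$.

There are $2k+1\le\Lambda/4$ steps, so Theorem 4.2 gives estimates of $f(\mathbf c_k(\lambda))$ and $\|\mathbf c_k(\lambda)\|$. Substitute them into $-\max_\lambda f_\lambda(\mathbf c_k(\lambda))$ to define $\widehat R$. The number of grid points, their sizes and the norms $\|\mathbf c_k(\lambda)\|$ are bounded by fixed powers of $\Lambda$. Hence
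$$E|\widehat R-R|\le\lambda_0/2+\Lambda^{O(1)}2^{-\Lambda/2}\le CL/\Lambda^2 .\qquad∎$$

## 5 Lower Bounds for All Estimators

We hide one bit in the mean returns so that the sample does not reveal it but the optimal value does. The construction combines three known ideas:

- secret sharing by random lines (Shamir, 1979);
- concatenation of codes (Forney, 1966);
- matching moments by rare large values (Lepski, Nemirovski, and Spokoiny, 1999; Cai and Low, 2011), in the form used for multiplicities by Raskhodnikova, Ron, Shpilka, and Smith (2009).

For sharp rates, the decoder must lose only a constant fraction of the signal over all its layers together.

### 5.1 Hiding a Symbol

Let $q$ be a power of two. A **code** of depth $T$ over $\mathbb F_q$ consists of fixed matrices $W_t:\mathbb R^{d_t}\to\mathbb R^{d_{t+1}}$ with $\|W_t\|\le1$ and $d_{T+1}=q$, together with a law for $(z_1,\dots,z_T)$ for each secret $a\in\mathbb F_q$. We require $z_t\in\mathbb R^{d_t}$ and $\|z_1\|=1$. We set $z_{T+1}=\vartheta e_a$, where the **gain** $\vartheta\in(0,1]$ is a constant. A code has four further parameters.

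- Its **size** is $\sum_{t\le T}d_t$.
- Its **spread** is the supremum of $d_t\|z_t\|_\infty^2$ over $t\le T$ and all outcomes.
- Its **errors** are $\epsilon_t=\max_aE\big\|z_{t+1}-W_t|z_t|\big\|^2$.
- Its **leakage at energy $\mathcal E$** is defined from the laws $Q_a$ of $\sqrt{\mathcal E}z_1+\mathbf g$, with $\mathbf g$ standard normal. It is the least $\ell$ for which $Q_a=(1-\ell)Q+\ell Q_a'$ for probability measures $Q$ and $Q'_a$, with $Q$ free of $a$.

Taking the pointwise minimum of the densities shows that $\ell\le\sum_a\operatorname{TV}(Q_a,Q_0)$.

**Lemma 5.1.** *Let $k'\ge2^{64}$ be an integer and $k=2^{k'}$. Suppose a code over $\mathbb F_r$, with $4\le r\le k'$, has depth $T$, size $s$, gain $\vartheta$, spread at most $r$, and leakage at most $(k')^{-k'/2}$ at energy $\mathcal E$. Let $q\in[r,k]$ be a power of two. Then, for some $m\in[k,k^{30}]$, there is a code over $\mathbb F_q$ with:*

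a. *depth $T+2$, size between $ms$ and $m(s+3)$, spread at most $q$, and gain at least $(1-3/r)\vartheta$;*

b. *leakage at most $k^{-k/2}$ at energy $m\mathcal E$;*

c. *errors at most $\epsilon_1,\dots,\epsilon_{T-1},\ (\sqrt{\epsilon_T}+k^{-1/2})^2,\ 0,\ 1/k$.*

*Proof.* *Step 1: a random word.* Put $r_i=k^8i^2$ for $1\le i\le k$. Let $l_i$ be the Lagrange basis polynomials at these points, and put $\delta_i=l_i(1)/r_i^2$. Then
$$\sum_i\delta_ir_i^e=1\quad(2\le e\le k),\qquad|l_i(1)|\le|l_i(0)|=\frac{2(k!)^2}{(k-i)!\,(k+i)!}\le2 .\tag{5.1}$$
In particular $\sum|\delta_i|\le3k^{-16}$.

The alphabet consists of the points of $N=k^{13}$ copies of the plane $\mathbb F_q^2$, together with a blank. Given the secret $a$, choose a multiplicity and a slope independently in each plane, with probabilities proportional to these weights:

- weight $1$ for multiplicity $1$ and slope $a$;
- weight $|\delta_i|-\delta_i1\{a'=a\}$ for multiplicity $r_i$ and slope $a'$, for every $i$ and $a'$.

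The total weight does not depend on $a$. Choose a uniform line with the chosen slope, and list each of its $q$ points with the chosen multiplicity. Pad the combined list with blanks to length $L=N(q+1)$, and permute it uniformly. If the list overflows this length, use $L$ blanks instead.

Call a plane exceptional if its multiplicity is not $1$. The expected number of exceptional planes is at most $3N(q+1)k^{-16}\le1/k$. Each contributes at most $k^{11}$ letters. Overflow thus requires more than $k^2$ of them, and has probability at most $k^{-k^2}$.

*Step 2: any $k$ positions reveal almost nothing.* Consider a monomial of degree $e$, with $1\le e\le k$, in the letter counts of one plane. The part of its mean that can depend on $a$ is proportional to
$$\Big(1-\sum_i\delta_ir_i^e\Big)M(a),$$
where $M(a)$ is the probability that a uniform line of slope $a$ contains the points involved. For $e=1$ we have $M(a)=1/q$. For $e\ge2$ the expression vanishes by (5.1). By independence of the planes, every polynomial of degree at most $k$ in the counts has a mean free of $a$.

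Let $n_v$ be the count of letter $v$. Define the blank count as $L$ minus the other counts, even when this is negative. In the absence of overflow, $k$ given positions show $(v_1,\dots,v_k)$ with conditional probability
$$\prod_{j=1}^k\frac{n_{v_j}-\#\{j'<j:v_{j'}=v_j\}}{L-j+1}.$$
These are polynomials of degree at most $k$. Even under overflow, their absolute values sum to at most $\big((\sum|n_v|+k)/(L-k)\big)^k\le k^{12k}$. Hence the laws of any $k$ positions under two secrets differ by at most $2k^{12k-k^2}$ in total variation.

*Step 3: encoding the letters.* Identify the alphabet with a subset of $\mathbb F_r^h$, with $h$ minimal. Then $r^h\le k^{16}/2$. Replace each letter $v$ by the symbols $\langle v,x\rangle$, $x\in\mathbb F_r^h$. This gives $m=Lr^h\le k^{30}$ symbols. Encode them independently with the given code. For $t\le T$, concatenate their vectors $z_t$, divide by $\sqrt m$, and use block-diagonal matrices.

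At energy $m\mathcal E$, each block is drawn from the common law $Q$, except on an independent event of probability at most $(k')^{-k'/2}\le k^{-32}$. More than $k$ of these events occur with probability at most $(mk^{-32})^k\le k^{-2k}$. Otherwise the observation depends on at most $k$ positions of the word, chosen independently of it. By Step 2, the leakage is at most
$$q\big(k^{-2k}+2k^{12k-k^2}\big)\le k^{-k/2}.$$

*Step 4: decoding.* The unit vectors $y_v=r^{-h/2}(e_{\langle v,x\rangle})_x$ have mutual inner products $1/r$. After their common projection on the constant vector is removed, they are orthogonal with squared norm $1-1/r$. Some linear contraction therefore maps every $y_v$ to $\sqrt{1-1/r}\,e_v$.

Apply this contraction at each position and discard the blank coordinate. Then, for each letter, mix the $L$ positions using $L$ columns of an orthogonal Hadamard matrix of order $L'=2Nq$. Absorb these maps into $W_T$. They send the concatenated target outputs of the blocks to a vector $\tilde z$ with $\|\tilde z\|\le1$. Define $z_{T+1}=\tilde z$ if no plane is exceptional, and $z_{T+1}=0$ otherwise. This adds at most $k^{-1/2}$ to $\sqrt{\epsilon_T}$.

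Suppose no plane is exceptional, and put $\vartheta_1=\vartheta\sqrt{1-1/r}$. Each nonblank letter then occurs at most once. Its $L'$ entries in $|z_{T+1}|$ all equal $\vartheta_1(LL')^{-1/2}$ if it occurs, and $0$ otherwise. Let $W_{T+1}$ sum them with weight $(L')^{-1/2}$ and then apply the orthogonal Fourier transform in each plane. This transform is real, since $q$ is a power of two. Set $z_{T+2}=W_{T+1}|z_{T+1}|$ in all cases.

The Fourier transform of the indicator of a line of slope $a$ is $\pm1$ on $\{(ax,x):x\in\mathbb F_q\}$ and $0$ elsewhere. Let row $a'$ of $W_{T+2}$ sum the entries $(a'x,x)$ with $x\ne0$ over all planes, with weight $(N(q-1))^{-1/2}$. These rows are orthonormal. When no plane is exceptional,
$$W_{T+2}|z_{T+2}|=\vartheta_1\sqrt{\frac{q-1}{q+1}}\;e_a .$$
This defines the new gain, and the last error is at most $1/k$. The two new layers have dimensions $L'Nq^2$ and $Nq^2$, whose sum is at most $3m$. Each has spread at most $Nq^2/L\le q$. ∎

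**Lemma 5.2.** *For $y,\epsilon>0$ there is $\alpha_0>0$ with the following property. For large $n$ and all $p\ge yn$, some code has depth $T\le9\Lambda$, size at most $p/3$, spread at most $128\Lambda$, gain at least $1/2$, errors with $\sum_t2^t\epsilon_t\le\epsilon$, and leakage at most $1/10$ at every energy up to $\alpha_0^2n$.*

*Proof.* Fix a power of two $k_*\ge\max(2^{64},16/\epsilon)$. Let $k_0$ be the largest power of two with $k_0\ge k_*$ and $k_0^{3k_0}\le p/n$, or $k_*$ if there is none. Put $k_{j+1}=2^{k_j}$ and $q_j=\min(k_j,q_*)$, where $q_*$ is the least power of two that is at least $64\Lambda$.

Start over $\mathbb F_{q_0}$ with $z_1=e_a$ and $W_1=I$. At energy $\mathcal E_0=k_0^{-2k_0}$, the leakage is at most $q_0\sqrt{\mathcal E_0}\le k_0^{-k_0/2}$. Apply Lemma 5.1 repeatedly. The $j$th code has field $\mathbb F_{q_j}$, depth $2j+1$, size $s_j$ and energy $\mathcal E_j$. Since $\prod_j(1+3/s_j)\le2$, we have $s_j/\mathcal E_j\le2q_0/\mathcal E_0$.

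Stop at the last $J$ with $s_J\le p/3$. Then $k_J\le p$. Also $\log^*k_0\ge\log^*(p/n)-2$ and $\log^*p\le1+\max\{\log^*n,\log^*(p/n)\}$. Hence $J\le\Lambda+3\le4\Lambda$. The gain is at least $1-\sum_{j<J}3/q_j\ge1/2$. Moreover $\epsilon_{2j}=0$ and $\epsilon_{2j+1}\le4/k_j$, so $\sum2^t\epsilon_t\le16/k_0\le\epsilon$.

Finally, concatenate $m_*=\lfloor p/(3s_J)\rfloor$ independent encodings of the same secret, normalized as before, and take $m_*^{-1/2}(W_T,\dots,W_T)$ as the last matrix. The gain, spread and error bounds are preserved. Since $m_*\le s_{J+1}/s_J\le2k_{J+1}^{30}$, the leakage at energy $m_*\mathcal E_J$ is at most $2k_{J+1}^{-2}$. This energy is at least $pk_0^{-2k_0-1}/12\ge\alpha_0^2n$. Lowering the energy cannot increase the leakage. ∎

### 5.2 Two Indistinguishable Families of Markets

For a mean $\mu$ and a covariance matrix $\Sigma$, let
$$\theta=\max\{\mu^\top\mathbf c:\mathbf c\ge0,\ \|\mathbf c\|_\Sigma\le1\},\qquad\text{so that}\quad\theta^2=\max_{\mathbf c\ge0}\big(2\mu^\top\mathbf c-\|\mathbf c\|_\Sigma^2\big).$$
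The long-only MV optimal return at standard deviation $\sigma_0$ is $\sigma_0\theta$.

**Theorem 5.1.** *Fix $y,s_*,\theta_*>0$. There is $\Delta>0$ such that the following holds for large $n$, all $p\ge yn$ and all $S\ge\max(2,s_*\Lambda)$. There are a matrix $\Sigma$ with eigenvalues in $[(2S)^{-1},2S]$, a nonzero vector $\tau\ge0$ with $\|\tau\|\le48\Lambda$, and priors $\Pi_0,\Pi_1$ on $\{\mu:\mu^\top\Sigma^{-1}\mu\le2\theta_*^2\}$ such that:*

a. *for each $\iota\in(0,1]$, the two marginal laws of $n$ observations from $N(\iota\mu,\Sigma)$ are within $1/10$ in total variation;*

b. *with $\Pi_0$-probability at least $0.9$, we have $\mu^\top\mathbf c\le\theta_*\|\mathbf c\|_\Sigma+\tau^\top\mathbf c_-$ for all $\mathbf c\in\mathbb R^p$;*

c. *with $\Pi_1$-probability at least $0.9$, we have $\theta\ge\theta_*+\Delta$.*

*Proof.* We use the modulus form of the complementarity conditions (van Bokhoven, 1981). Take the code of Lemma 5.2 with secret $a\in\{0,1\}$ and with $\epsilon$ to be chosen. For each layer $t\le T$, introduce two groups of $d_t$ assets. For a vector $\mathbf c$ with parts $\mathbf c_{t,1},\mathbf c_{t,2}$, use the orthogonal coordinates
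$$\mathbf c_t^{\rm in}=(\mathbf c_{t,1}-\mathbf c_{t,2})/\sqrt2,\qquad\mathbf c_t^{\rm out}=(\mathbf c_{t,1}+\mathbf c_{t,2})/\sqrt2 .$$
Put $\rho_t=(1-2^{-t})(1-1/S)$. Define a symmetric matrix $\Omega$ by
$$(\Omega\mathbf c)_{t+1}^{\rm in}=\rho_tW_t\mathbf c_t^{\rm out},\qquad(\Omega\mathbf c)_t^{\rm out}=\rho_tW_t^\top\mathbf c_{t+1}^{\rm in}\qquad(t<T),$$
and let it vanish on the first input and the last output. Thus $\Omega$ is block diagonal, with block norms at most $\rho_t$. The matrix
$$\Sigma=(I-\Omega)(I+\Omega)^{-1}$$
has the required eigenvalues, and it acts as the identity on the first input and the last output.

*An approximate optimum.* Let $\pi_t=\prod_{s<t}\rho_s$, so that $\pi_T\ge4^{-1-9/s_*}$. Let $v$ have inputs $\pi_tz_t$ and zero outputs. Its entrywise modulus $|v|$, taken in asset coordinates, has zero inputs and outputs $\pi_t|z_t|$. Therefore
$$v=\mu_0+\Omega|v|+\varepsilon .$$
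Here the only nonzero part of $\mu_0$ is its first input $z_1$, and the only nonzero parts of $\varepsilon$ are $\varepsilon_{t+1}^{\rm in}=\pi_{t+1}(z_{t+1}-W_t|z_t|)$. Substituting $v=v_+-v_-$ and $|v|=v_++v_-$ gives
$$\Sigma v_+=\mu_0+v_-+\varepsilon',\qquad\varepsilon'=(I+\Omega)^{-1}\varepsilon .\tag{5.2}$$

Put $\delta^2=\sum_{t\le T}2^t\|z_{t+1}-W_t|z_t|\|^2$. With probability at least $0.9$ we have $\delta^2\le10\epsilon$, and we work on this event. The block structure gives
$$\|\varepsilon'\|_{\Sigma^{-1}}^2=\varepsilon^\top(I-\Omega^2)^{-1}\varepsilon\le\delta^2 .$$
Since $v_+^\top v_-=0$ and $\mu_0^\top v_+=\frac12$, equation (5.2) yields $\|v_+\|_\Sigma^2=\frac12+O(\delta)$.

*Reading the secret.* Let the only nonzero part of $\mathbf e$ be its last output, equal to the row of $W_T$ for the symbol $1$. Put $\beta=\pi_T\vartheta/4$ and $\mu=\mu_0+\beta\mathbf e$. Then $\mathbf e^\top v_+=2\beta a+O(\delta)$. If $a=1$,
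$$\theta^2\ge2\mu^\top v_+-\|v_+\|_\Sigma^2\ge\tfrac12+4\beta^2-O(\delta).$$
If $a=0$,
$$\|\mu+v_-\|_{\Sigma^{-1}}^2=\|\Sigma v_++\beta\mathbf e-\varepsilon'\|_{\Sigma^{-1}}^2\le\tfrac12+\beta^2+O(\delta).$$
The implied constants are absolute, and $\beta$ is bounded below in terms of $s_*$. Choose $\epsilon$ so small that the first quantity is at least $\frac12+3\beta^2$ and the second at most $\frac12+2\beta^2$.

*Scaling.* Multiply $\mu$ and $v$ by $\alpha=\min(\alpha_0,\theta_*,1)$. Add an independent asset with variance $1$ and mean $(\theta_*^2-\alpha^2(\frac12+2\beta^2))^{1/2}$. Fill up to $p$ with independent standard normal assets. Let $\Pi_a$ be the law of the resulting mean. Then $\mu^\top\Sigma^{-1}\mu\le2\theta_*^2$ always.

For $a=1$ we get $\theta^2\ge\theta_*^2+\alpha^2\beta^2$, which is part c. For $a=0$ we get $\|\mu+v_-\|_{\Sigma^{-1}}\le\theta_*$. Set $\tau_j=(128\Lambda/d_t)^{1/2}$ on the assets of layer $t$, and $\tau_j=0$ elsewhere. Then $v_-\le\tau$, which gives part b, and $\|\tau\|^2=256T\Lambda\le(48\Lambda)^2$.

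For part a, the sample mean is sufficient. Its first input is $N(\iota\alpha z_1,I/n)$ given $z_1$. Its remaining coordinates are independent of this input and have a fixed law. The leakage bound applies. ∎

### 5.3 The Minimax Error

We use the standard testing argument. Suppose that a functional is at most $r$ on the event in part b, and at least $r+d$ on the event in part c. Comparing an estimator with $r+d/2$ gives a test whose two error probabilities sum to at least $0.9$. The largest mean absolute error of the estimator is therefore at least
$$\frac d2\cdot\frac{0.9-0.2}2>\frac d6.\tag{5.3}$$

**Theorem 5.2.** *Let $U(t)$ be concave and 1-Lipschitz with $U(0)=0$, and let $y>0$. There is $c_0=c_0(U,y)>0$ such that the following hold for large $n$ and all $p\ge yn$.*

a. *If $U'(0-)>U'(0+)>0$, then $\mathcal R(U,[0,\infty)^p)\ge c_0\Lambda^{-1}$.*

b. *If $U$ is twice differentiable at $0$ with $U'(0)>0>U''(0)$, then $\mathcal R(U,[0,\infty)^p)\ge c_0\Lambda^{-2}$.*

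c. *If $U(t)=b_1t-b_2|t|$ with $b_1>b_2>0$, then $\mathcal R(U,\mathbb R^p)\ge c_0\Lambda^{-3/2}$.*

*Parts a and b hold already for normal returns with known covariance.*

*Proof.* Apply Theorem 5.1 with $S=2\Lambda$. Then $\|\mathbf c\|\le1$ whenever $\|\mathbf c\|_\Sigma\le(4\Lambda)^{-1/2}$. If $\mathbf x'\sim N(\iota\mu,\Sigma)$, the law of $\eta\mathbf x'/\sqrt\Lambda$ belongs to $\mathcal P$ for every small constant $\eta$. Below, $g$ is a standard normal scalar.

a. Write $U_0(t)=\lim_{s\downarrow0}U(st)/s=b_1t-b_2|t|$, so that $U\le U_0$. The function $\varphi(s)=EU_0(s+g)$ is strictly increasing and has a positive root, which we take as $\theta_*$. Use the returns $\eta\mathbf x'/\sqrt\Lambda$ with $\iota=1$.

On the event in Theorem 5.1b, every nonzero $\mathbf c\ge0$ has Sharpe ratio at most $\theta_*$, and so $R=0$. On the event in Theorem 5.1c, some feasible portfolio has return $\eta(\theta+g)/(2\Lambda)$. By dominated convergence, $EU(s(\theta+g))/s\to\varphi(\theta)$ as $s\downarrow0$, uniformly for bounded $\theta$. For small $\eta$, therefore, $R\ge\eta\varphi(\theta_*+\Delta)/(4\Lambda)$. Apply (5.3).

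b. Take $\theta_*=1/2$, returns $\eta\mathbf x'/\sqrt\Lambda$, and $\iota=\eta'/\Lambda$. Put $b_1=U'(0)$, $b_2=-U''(0)$ and $r_*=3b_1/b_2$. Along a ray on which $\mu^\top\mathbf c/\|\mathbf c\|_\Sigma=s$, the portfolio returns have the form $\iota r(\iota s+g)$ with $r\ge0$ and $|s|\le1$. If $\eta'$ is small, all $r\le r_*$ are feasible.

Since $|U(t)-b_1t|\le C_Ut^2$, dominated convergence gives
$$\iota^{-2}EU(\iota r(\iota s+g))\to b_1rs-b_2r^2/2\qquad(\iota\to0),$$
uniformly for $r\le r_*$ and $|s|\le1$. The limit is negative at $r_*$, so concavity excludes larger $r$. Hence
$$R=\iota^2\big(b_1^2\theta^2/(2b_2)+o(1)\big),$$
uniformly as $\eta'\to0$. Fix a small $\eta'$ and apply (5.3).

c. Take $\theta_*$ as in part a, and $\iota=1$. With probability $1/2$, let $\mathbf x=\eta\mathbf x'/\Lambda$. Otherwise choose an asset $j$ with probability $\tau_j^2/\|\tau\|^2$ and let $\mathbf x=\pm(\|\tau\|/\tau_j)e_j$, where the sign has mean $b_2/b_1$. This law belongs to $\mathcal P$. A sample from it can be simulated from the normal sample, so (5.3) still applies. We have
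$$EU(\mathbf c^\top\mathbf x)=\frac\eta{2\Lambda}EU(\mu^\top\mathbf c+\|\mathbf c\|_\Sigma\,g)-\frac{b_2}{\|\tau\|}\tau^\top\mathbf c_- .$$
On the event in Theorem 5.1b, the expectation on the right is at most $\tau^\top\mathbf c_-$, because $U$ is increasing, homogeneous and 1-Lipschitz. Thus $R=0$ if $\eta\le b_2/24$. On the event in Theorem 5.1c, a long-only portfolio gives $R\ge\frac14\eta\Lambda^{-3/2}\varphi(\theta_*+\Delta)$. ∎

Theorems 4.3 and 5.2 prove the table and the sample-size criterion of Section 1.

### 5.4 The Long-Only Mean-Variance Problem

Fix $M\ge3$. Let $\mathcal M(\kappa)$ be the class of return distributions with
$$I\preceq\Sigma\preceq\kappa I,\qquad\mu^\top\Sigma^{-1}\mu\le1,\qquad E(a^\top(\mathbf x-\mu))^4\le M\|a\|_\Sigma^4\quad\text{for all }a .$$

**Theorem 5.3.** *Let $p/n\to y\in(0,\infty)$ and $\kappa_n\ge1$. Then $\theta$ can be estimated consistently, uniformly over $\mathcal M(\kappa_n)$, if and only if $\kappa_n=o((\log^*n)^2)$.*

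*Proof.* Here $\Lambda=\log^*n-O(1)$. Suppose that $\kappa_n/\Lambda^2$ is bounded away from zero along a subsequence. Apply Theorem 5.1 with $S=\sqrt{\kappa_n}/2$ and $\theta_*=1/2$, and multiply the returns by $\sqrt{2S}$. The resulting laws lie in $\mathcal M(\kappa_n)$, and the test behind (5.3) rules out uniform consistency.

Now let $\kappa=\kappa_n=o(\Lambda^2)$. Optimizing along rays gives the regression form of the problem (Britten-Jones, 1999),
$$\max_{\mathbf c\ge0}E\big[2\mathbf c^\top\mathbf x-(\mathbf c^\top\mathbf x)^2\big]=\frac{\theta^2}{1+\theta^2}.$$
The maximizer has $\|\mathbf c\|\le\|\mathbf c\|_\Sigma=\theta/(1+\theta^2)\le1$. Continue $2t-t^2$ along its tangents beyond $|t|=\Lambda^3$. On the unit ball this changes the objective by at most $E(\mathbf c^\top\mathbf x)^4/\Lambda^6=O(\kappa^2/\Lambda^6)$.

The law of $\mathbf x/\sqrt{2\kappa}$ belongs to $\mathcal P$, and the rescaled utility has $L=4\kappa$ and $B=O(\Lambda^4)$. Theorem 4.3b thus estimates $\theta^2/(1+\theta^2)$ with mean error $O(\kappa/\Lambda^2)\to0$. Since $\theta\in[0,1]$, this gives a uniformly consistent estimator of $\theta$. ∎

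## 6 Conclusions

For norm-bounded allocations and returns with a bounded second-moment matrix, over-prediction can be removed in the proportional regime for every concave Lipschitz utility. No model for the returns is needed. The correction converges extremely slowly, and for the long-only problems of Section 1 its order cannot be improved. In those problems, any guarantee at a useful rate must use further structure, and normality with a known covariance matrix is not enough.

Our constants are far too large for a simulation to be informative, and estimating $R$ does not supply a portfolio that attains it. One gap in the rates remains. With short sales allowed and a two-slope utility, the exponent of $\log^*n$ in the minimax error lies between $-3/2$ and $-1$, and we have not determined it.
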